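# An Exact Kernel Hierarchy for Learning Bag Labels from Generalized Multiple-Instance Data

Claude

*Autonomous unpublished manuscript*

## Abstract

When bags are distributions over instances, the mean embedding kernel represents standard multiple-instance concepts, and the Gaussian kernel on mean embeddings represents all generalized multiple-instance (GMI) concepts. We ask what lies in between: what degree must a polynomial kernel on mean embeddings have to represent a given concept? We answer this for every Boolean rule on the set of types that a bag hits. If there are $n$ types and the hit thresholds are at most $1/(n+c_0k^2)$, with $c_0$ an absolute constant, then degree $k$ suffices if and only if the rule is a decision list whose tests each ask for the presence of at most $k$ types. We show that the scale $k^2$ is optimal. A GMI concept that must hit $\alpha$ attractive types and miss $\rho\ge1$ of $r$ repulsive types needs degree exactly $\max\{\alpha,r-\rho+1\}$ in this regime. The result extends the one-in-a-box theorem of Minsky and Papert from conjunctions to all Boolean functions. It also removes the logarithmic loss from the threshold degree lower bound for surjectivity.

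## 1 Introduction

In image retrieval, a picture is often described as a bag of segments, and its label depends on which kinds of segment occur. A beach needs both sand and water, and we may want to reject it if it also shows clouds. The standard multiple-instance (MI) setting [Dietterich *et al.*, 1997] allows only one required kind of instance. The generalized (GMI) setting [Weidmann *et al.*, 2003; Scott *et al.*, 2005] allows several "attractive" and "repulsive" types.

Doran *et al.* [2016] model GMI bags as distributions that give each type either zero mass or mass above a threshold. They prove two representation results. The mean embedding kernel, which is the normalized set kernel of Gärtner *et al.* [2002], separates standard MI concepts. The Gaussian kernel built on the maximum mean discrepancy (MMD) separates all GMI concepts, because it is universal [Christmann and Steinwart, 2010].

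These kernels are the two ends of a hierarchy. The first averages a score over single instances. The second is a power series whose $k$-th term averages a score over $k$-tuples of instances. Universality does not say which terms a concept needs. So we ask: how many instances must a classifier compare at once? We call this number the *order* of the concept.

We show that the order is a combinatorial quantity. For any Boolean rule on the hit types and small enough thresholds, it equals the width of the narrowest decision list that tests only for the presence of types. Scores on tuples, with arbitrary real values, therefore gain nothing over a prioritized list of rules such as "if sand and water are present, accept." The order also governs the MMD kernel itself, since it fixes the rate at which the margin decays as the bandwidth grows.

The main difficulty is to find how small the thresholds must be. We show that the critical scale for order $k$ is $k^{-2}$, apart from the room needed for a bag to hit all types. The lower bound rests on a Markov-type inequality that holds at a sparse point in any dimension. An explicit family of concepts shows that the characterization fails above this scale.

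## 2 The GMI Model and the Order of a Concept

We use the model of Doran *et al.* [2016]. The instance space $\mathcal X$ is a compact metric space, partitioned into nonempty closed sets $C_1,\dots,C_n$ (the types) and $\mathcal O$ (the other instances). Type $i$ has a threshold $\pi_i\in(0,1]$. Put $\pi=\max_i\pi_i$ and $\pi_{\min}=\min_i\pi_i$.

A bag is a Borel probability measure $B$ on $\mathcal X$. It *hits* type $i$ if $B(C_i)\ge\pi_i$ and *misses* it if $B(C_i)=0$. It is *admissible* if it hits or misses every type. A *concept* labels an admissible bag by $F(B)=f(\{i:B\text{ hits }i\})$, where the *rule* $f:2^{[n]}\to\{-1,+1\}$ is nonconstant.

In a GMI concept, $[n]$ is split into $a$ attractive types $\mathcal A$ and $r$ repulsive types $\mathcal R$. For integers $0\le\alpha\le a$ and $0\le\rho\le r$, not both zero, the rule is
$$f(S)=+1\iff |S\cap\mathcal A|\ge\alpha\ \text{ and }\ |\mathcal R\setminus S|\ge\rho .$$

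**Definition 1 (Order).** *A function of order $k$ has the form $G(B)=\int g\,\mathrm dB^{\otimes k}$, with $g$ bounded and Borel on $\mathcal X^k$. It separates $F$ if $F(B)G(B)>0$ for all admissible $B$. The least $k$ for which such a separator exists is $\operatorname{ord}(F)$.*

Fix a continuous universal instance kernel with feature map $\phi$, and let $\mu(B)=\int\phi\,\mathrm dB$. The reproducing kernel Hilbert space (RKHS) of the polynomial kernel
$$K_k(B,B')=(1+\langle\mu(B),\mu(B')\rangle)^k$$
consists of the functions $\sum_{j\le k}\langle g_j,\mu(B)^{\otimes j}\rangle$. All of these have order $k$. The indicators of the types are continuous, so this RKHS uniformly approximates every polynomial of degree at most $k$ in the masses $B(C_i)$.

The RKHS of the MMD kernel $e^{-\gamma\|\mu(B)-\mu(B')\|^2}$ consists of the functions
$$G(B)=e^{-\gamma\|\mu(B)\|^2}\sum_{j\ge0}\sqrt{(2\gamma)^j/j!}\;\langle g_j,\mu(B)^{\otimes j}\rangle, \tag{1}$$
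where $\|G\|^2$ is the least possible value of $\sum_j\|g_j\|^2$. Up to a positive factor, truncating (1) at $j=k$ gives the RKHS of $K_k$.

**Definition 2 (Width).** *A positive decision list is a sequence $(T_1,\ell_1),\dots,(T_m,\ell_m)$ with $T_j\subseteq[n]$, $\ell_j=\pm1$ and $T_m=\varnothing$. It labels a set $S$ by $\ell_j$ for the first $j$ with $T_j\subseteq S$. The width $w(f)$ is the least value of $\max_j|T_j|$ over all such lists that compute $f$.*

A *flip* of $f$ is a pair $(U,V)$ of disjoint sets such that $f(U\cup V)\ne f(U)$ and $f(U\cup W)=f(U)$ for all $W\subsetneq V$. Moving some, but not all, elements of $V$ into $U$ gives another flip. Every flip has $|V|\le w(f)$. Indeed, if the test that decides $U\cup V$ omitted some $i\in V$, it would also decide $(U\cup V)\setminus\{i\}$.

Throughout, $\mathbb N$ contains $0$, $|x|=\sum_ix_i$, $x^W=\prod_{i\in W}x_i$, and $c_0=2^{30}$. We have not optimized this constant.

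## 3 Representing Concepts with Kernels of Finite Order

We first state the characterization and derive its consequences. We then prove the lower bound behind it and compare it with earlier results.

### 3.1 Order Equals Width

Can a score on $k$-tuples do more than a list of width $k$? For small thresholds it cannot.

**Proposition 1.** *Let $F$ be a concept with rule $f$, and let $k\ge1$.*

1. *If $w(f)\le k$, then for all thresholds the RKHS of $K_k$ contains a $G$ with $FG\ge1$ on admissible bags.*
2. *If $1/\pi\ge n+c_0k^2$ and a function of order $k$ separates $F$, then $w(f)\le k$.*

*Consequently, if $1/\pi\ge n$, then*
$$\min\Big\{w(f),\sqrt{(1/\pi-n)/c_0}\Big\}\le\operatorname{ord}(F)\le w(f).$$

Part 2 reduces to the following statement, which is proved in Section 3.2.

**Proposition 2.** *Let $P$ be a real polynomial of degree at most $k$, where $k\ge1$. Suppose that $f(\operatorname{supp}x)P(x)>0$ for all $x\in\mathbb N^n$ with $|x|-|\operatorname{supp}x|\le c_0k^2$. Then $w(f)\le k$.*

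*Proof of Proposition 1.* For part 1, take a list of width at most $k$, let $\epsilon=\pi_{\min}^k/3$, and put
$$G(B)=\sum_{j=1}^m\ell_j\epsilon^j\prod_{i\in T_j}B(C_i).$$
If test $j$ decides $B$, then the earlier terms vanish, term $j$ has magnitude at least $3\epsilon^{j+1}$, and the later terms total at most $\frac32\epsilon^{j+1}$. Hence $FG\ge\epsilon^{m+1}$. Now approximate $G$ from the RKHS and rescale.

For part 2, choose $z_i\in C_i$ and $z_0\in\mathcal O$, and let $N=n+c_0k^2$. For $x\in\mathbb N^n$ with $|x|\le N$, the bag
$$B_x=\sum_i\frac{x_i}N\delta_{z_i}+\Big(1-\frac{|x|}N\Big)\delta_{z_0}$$
is admissible and hits exactly $\operatorname{supp}x$. If $G$ has order $k$, then $G(B_x)$ is a polynomial in $x$ of degree at most $k$. Proposition 2 applies to it. □

The proof uses only finitely many bags, so the lower bound is witnessed by a single finitely supported distribution over bags.

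**Corollary 1.** *For a GMI concept, let $w=\max\{\alpha,r-\rho+1\}$ if $\rho\ge1$, and $w=\alpha$ if $\rho=0$. Then $w(f)=w$, and $\operatorname{ord}(F)=w$ whenever $1/\pi\ge n+c_0w^2$. If $1/\pi\ge n$, the mean embedding kernel separates $F$ if and only if $\alpha\le1$ and $\rho\in\{0,r\}$.*

*Proof.* List the $(r-\rho+1)$-subsets of $\mathcal R$ with label $-1$, then the $\alpha$-subsets of $\mathcal A$ with label $+1$, and finally $\varnothing$ with label $-1$. This list computes $f$ and has width $w$.

Conversely, if $\alpha\ge1$, then $(\varnothing,V)$ is a flip for each $\alpha$-subset $V$ of $\mathcal A$. If $\rho\ge1$, then $(\mathcal A,V)$ is a flip for each $(r-\rho+1)$-subset $V$ of $\mathcal R$. So $w(f)=w$, and Proposition 1 gives the order.

The last condition says that $w=1$. If $w\ge2$, there is a flip $(U,\{i,j\})$. Take $N=n$ in the definition of $B_x$. The bag with $x=1_U+e_i+e_j$ is the average of those with $x=1_U+2e_i$ and $x=1_U+2e_j$, and both of these have the opposite label. No function of order one separates the three. □

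In particular, one attractive and one repulsive type give a concept of order one. The twenty semi-synthetic tasks of Doran *et al.* [2016] have this form. Within the model, the advantage of the MMD kernel on those tasks therefore cannot come from a failure of the mean embedding to represent them. A task with two required types would test representational power.

The width can also be read off from the untruncated MMD kernel.

**Corollary 2.** *Let $w=w(f)$ and $1/\pi\ge n+c_0w^2$. As $\gamma\to0$, the least MMD norm of a $G$ with $FG\ge1$ on admissible bags is $\Theta(\gamma^{-w/2})$. The implied constants depend on the concept and the instance kernel.*

*Proof.* For the upper bound, multiply the separator from Proposition 1 by $2e^{-\gamma\|\mu(B)\|^2}$ and use (1).

For the lower bound, let $N=n+c_0w^2$. No polynomial of degree less than $w$ in $x$ separates the bags $B_x$. By Gordan's theorem there are weights $\lambda_x\ge0$, summing to one, with $\sum_x\lambda_xF(B_x)P(x)=0$ for all such polynomials $P$. Thus
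$$1\le\sum_x\lambda_xF(B_x)\,e^{\gamma\|\mu(B_x)\|^2}G(B_x)=O(\gamma^{w/2})\,\|G\|,$$
because the terms $j<w$ of (1) cancel and Cauchy–Schwarz bounds the rest. □

### 3.2 From Polynomials to Decision Lists

We will find a point with at most $k$ nonzero coordinates at which $P$ is large compared with all its differences in new coordinates. We then show that adding new types at this point cannot change the label. Its support becomes the first test of the list, and the construction repeats.

For a multi-index $\beta$, let $\Delta^\beta$ be the corresponding product of forward differences. Fix $M\ge1$ and put $\omega=1+1/M$. For a polynomial $Q$ in a set $V$ of variables, let
$$\|Q\|=\sup_{y\in\mathbb N^V}|Q(y)|\,\omega^{-|y|}.$$

**Lemma 1.** *If $\deg Q\le d$, $d\ge1$ and $|\beta|=j\ge1$, then $|\Delta^\beta Q(0)|\le\|Q\|\,(55d/M)^j/j!$.*

*Proof.* Assume $j\le d$ and $\|Q\|=1$. Let $\tilde Q(y)=\mathrm E\,Q(Y)$, where the $Y_i$ are independent Poisson variables with means $y_i\ge0$. Then $\tilde Q$ is a polynomial of degree at most $d$, with $\partial^\beta\tilde Q(0)=\Delta^\beta Q(0)$ and $|\tilde Q(y)|\le e^{|y|/M}$.

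For $\theta\ge0$ with $|\theta|=M$, put $p(t)=\tilde Q(t\theta)$ and $q(t)=p(t)(1-t/d)^d$. Then $\deg q\le2d$ and $|q|\le1$ on $[0,d]$.

V. Markov's inequality [Rivlin, 1990] states that a polynomial of degree at most $m$, bounded by $1$ on $[-1,1]$, has $i$-th derivative bounded there by $m^{2i}/(2i-1)!!\le m^{2i}/i!$. So $|q^{(i)}(0)|\le(8d)^i/i!$. For $l\le d$, the $l$-th derivative of $(1-t/d)^{-d}$ at $0$ is at most $2^l$. Leibniz's rule gives
$$|p^{(j)}(0)|\le\sum_l\binom jl\frac{(8d)^{j-l}}{(j-l)!}2^l\le\frac{(8d+2j)^j}{j!}\le\frac{(10d)^j}{j!}.$$
By homogeneity, $|\partial_\theta^j\tilde Q(0)|\le(10d|\theta|/M)^j/j!$ for all $\theta\ge0$.

By polarization, $j!\,\partial^\beta$ is a signed sum of $2^j$ operators $\partial_\theta^j$ with $\theta\ge0$ and $|\theta|\le j$. Finally, $2^jj^j/j!\le(2e)^j$ and $20e<55$. □

Next, let $S=\operatorname{supp}x$, and let $x^{-W}$ be $x$ with the coordinates in $W$ set to zero. If a polynomial $R$ has degree at most $|S|-h$ with $h\ge1$, then
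$$R(x)=\sum_{W\subseteq S,\ |W|\ge h}(-1)^{|W|-h}\binom{|W|-1}{h-1}R(x^{-W}). \tag{2}$$
To see this, note that a monomial in the variables $S$ omits some $m\ge h$ of them. For that monomial, (2) is the inclusion–exclusion identity $\sum_{i=h}^m(-1)^{i-h}\binom{i-1}{h-1}\binom mi=1$.

We also use the bound $m!/(m-v)!\ge(m/e)^v$ for $1\le v\le m$.

**Lemma 2 (Sparse Markov inequality).** *Let $\deg P\le k$, $k\ge1$ and $P(0)\ne0$. Let $\mathcal D\subseteq2^{[n]}$ be nonempty and closed under taking subsets. There is a point $x^*\in\mathbb N^n$, with support $U\in\mathcal D$, such that $|U|\le k$, $|x^*|\le8kM$, $P(x^*)\neq0$, and*
$$|\Delta^\beta P(x^*)|\le\frac{(2^{15}k/M)^{|\beta|}}{|\beta|!}\,|P(x^*)|$$
*whenever $\operatorname{supp}\beta$ is disjoint from $U$ and $U\cup\operatorname{supp}\beta\in\mathcal D$.*

*Proof.* Define an increasing sequence $b_0,\dots,b_{2k}$ by
$$b_{k-i}=\frac{i!}{(16k)^i},\qquad b_{k+i}=\frac{(16k)^i}{i!}\qquad(0\le i\le k).$$
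Let $x^*$ maximize $|P(x)|\,\omega^{-|x|}/b_{|\operatorname{supp}x|}$ over those $x\in\mathbb N^n$ whose support lies in $\mathcal D$ and has size at most $k$. The maximum exists and is positive. Scale $P$ so that it equals $1$. With $u=|U|$, we then have $|P(x^*)|=b_u\omega^{|x^*|}$.

*Step 1: larger supports.* We claim that
$$|P(x)|\le b_{|\operatorname{supp}x|}\,\omega^{|x|}\quad\text{if }\operatorname{supp}x\in\mathcal D\text{ and }|\operatorname{supp}x|\le2k. \tag{3}$$
Only supports of size $k+h$, with $1\le h\le k$, need checking. For these, (2) bounds $|P(x)|\omega^{-|x|}$ by
$$\sum_{l=0}^k\binom{k+h}{h+l}\binom{h+l}{h}b_{k-l}=\binom{k+h}h\sum_{l=0}^k\binom klb_{k-l}\le\frac{2(2k)^h}{h!}\le b_{k+h}.$$

*Step 2: the size of $x^*$.* Let $X_i\sim\operatorname{Bin}(x_i^*,t)$ be independent, and put $q(t)=\mathrm E\,P(X)$. This is a polynomial of degree at most $k$ with $q(1)=P(x^*)$. For $0\le t\le\frac12$, (3) gives
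$$|q(t)|\le|q(1)|\,\mathrm E\,\omega^{|X|-|x^*|}=|q(1)|\Big(1-\frac{1-t}{M+1}\Big)^{|x^*|}\le|q(1)|\,e^{-|x^*|/(4M)}.$$
The extremal property of Chebyshev polynomials gives $|q(1)|\le6^k\max_{[0,1/2]}|q|$. Hence $|x^*|\le4kM\ln6\le8kM$.

*Step 3: splitting by degree.* Let $V=\operatorname{supp}\beta$, $v=|V|$ and $j=|\beta|$. We may assume $1\le v\le j\le k$. For $x\in\mathbb N^U$, regard $P_x(y)=P(x+y)$ as a polynomial in the variables $V$. By (3),
$$\|P_x\|\le b_{|\operatorname{supp}x|+v}\,\omega^{|x|}. \tag{4}$$

Fix $1\le d\le k$. By Lemma 1 and the Hahn–Banach theorem, there is a linear functional $\Lambda_d$ on polynomials of degree at most $k$ that has norm at most $(55d/M)^j/j!$ and agrees with $Q\mapsto\Delta^\beta Q(0)$ on polynomials of degree at most $d$.

Put $s=k-u$ and $D=\min\{k,2s+v\}$. Then
$$\Delta^\beta P(x^*)=\Lambda_DP_{x^*}+\sum_{d=D+1}^kR_d(x^*),\qquad R_d(x)=(\Lambda_d-\Lambda_{d-1})P_x .$$
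We bound both parts in terms of $E=|P(x^*)|\,(55ek/M)^j/j!$.

*Step 4: low degrees.* We have $b_{u+v}/b_u=(16k)^v/p$, where $p=s!/(s-v)!$ if $v\le s$, and $p=s!\,(v-s)!\ge v!/2^v$ otherwise. In both cases
$$p\ge\big(\max\{s,v\}/(2e)\big)^v\ge\big(D/(6e)\big)^v.$$
So $b_{u+v}/b_u\le(96ek/D)^j$, and (4) gives $|\Lambda_DP_{x^*}|\le96^jE$.

*Step 5: high degrees.* Let $D<d\le k$ and $h=d-s$. Then $h\ge s+v+1\ge2$. The functional $\Lambda_d-\Lambda_{d-1}$ annihilates monomials in $y$ of degree less than $d$. Therefore $R_d$ has degree at most $k-d=u-h$ in $x$. By (2) and (4),
$$\frac{|R_d(x^*)|}{|P(x^*)|}\le\frac{2(55d/M)^j}{j!}\sum_{i=h}^u\binom ui\binom{i-1}{h-1}\frac{b_{u-i+v}}{b_u}.$$
Here $i\ge s+v$ and $s+i\ge d$. The $i$-th summand is at most
$$\frac{(2k)^i}{i!}\cdot\frac{(s+i-v)!}{s!\,(16k)^{i-v}}=\frac{(16k)^v}{8^i}\binom{s+i}i\frac{(s+i-v)!}{(s+i)!}\le2^{-i}\Big(\frac{16ek}d\Big)^{j}.$$
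Thus $|R_d(x^*)|\le2^{2-h}\,16^jE$. Summing over $d$ gives at most $2\cdot16^jE$.

In total, $|\Delta^\beta P(x^*)|\le128^jE$, and $128\cdot55e<2^{15}$. □

The bound in Lemma 2 is strong enough to exclude a flip. The next lemma shows this with no assumption on the degree.

**Lemma 3.** *Let $Q$ be a polynomial in $v\ge1$ variables with $Q(0)=1$ and $|\Delta^\beta Q(0)|\le2^{-11|\beta|}/|\beta|!$ for all $\beta$. Then it is impossible that, on $\{y\in\mathbb N^v:|y|\le256v^2\}$, $Q$ is negative at all points of full support and positive at all other points.*

*Proof.* Put $L=32v$. Lagrange interpolation at the nodes $1$ and $16i^2$, for $1\le i\le v$, gives a signed measure $\sigma$ with $q(0)=\int q\,\mathrm d\sigma$ whenever $\deg q\le v$. Its weights satisfy
$$|\sigma(16i^2)|=\frac2{16i^2-1}\cdot\frac{v!^2}{(v-i)!\,(v+i)!}\le\frac{2e^{-i^2/(2v)}}{16i^2-1}.$$
Hence $\sum_i|\sigma(16i^2)|e^{16i^2/L}<0.22$. All the weights sum to one, so $0<\sigma(1)<1.22$. Writing $\sigma=\sigma_+-\sigma_-$, we obtain
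$$\int e^{t/L}\,\mathrm d\sigma_+<2,\qquad\int e^{t/L}\,\mathrm d\sigma_-<\tfrac14 .$$
The measures $\xi=\sigma_+^{\otimes v}$ and $\nu=(\delta_0+\sigma_-)^{\otimes v}$ agree on polynomials of degree at most $v$. Each integrates $e^{|y|/L}$ to at most $2^v$.

Use Newton's expansion $Q=\sum_jQ_j$, where $Q_j(y)=\sum_{|\beta|=j}\Delta^\beta Q(0)\binom y\beta$. Since $\sum_{|\beta|=j}\binom y\beta=\binom{|y|}j$, for $y\in\mathbb N^v$ we have
$$|Q_j(y)|\le\frac{(2^{-11}|y|)^j}{j!^2}\le\frac{(v/32)^j}{j!}\,e^{|y|/(2L)}.$$
For $j>v$, $(v/32)^j/j!<10^{-j}$. Therefore
$$\Big|\int Q\,\mathrm d\xi-\int Q\,\mathrm d\nu\Big|\le2\cdot2^v\sum_{j>v}10^{-j}<\tfrac1{20}. \tag{5}$$
Also $|Q(y)|\le e^{v/32}e^{|y|/(2L)}$. So the points with $|y|>256v^2$ contribute at most $(2e^{1/32-4})^v<\frac1{20}$ in absolute value to either integral.

Suppose that $Q$ has the stated signs. The measure $\xi$ lives on points of full support, so $\int Q\,\mathrm d\xi\le\frac1{20}$.

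The measure $\nu$ has mass $1$ at the origin. Its restriction to points of full support is $\sigma_-^{\otimes v}$, which contributes at most $(e^{1/32}/4)^v<0.3$ in absolute value. Hence $\int Q\,\mathrm d\nu\ge1-0.3-\frac1{20}$, contradicting (5). □

*Proof of Proposition 2.* Set $M=2^{26}k$. Given $\mathcal D$, take $x^*$ and $U$ from Lemma 2.

First, there is no flip $(U,V)$ with $U\cup V\in\mathcal D$ and $|V|\le k+1$. Suppose there were, and let $Q(y)=P(x^*+y)/P(x^*)$ for $y\in\mathbb N^V$. For $|y|\le256|V|^2$ we have
$$|x^*+y|\le2^{29}k^2+2^{10}k^2\le c_0k^2.$$
So $Q$ has the signs that Lemma 3 forbids, while Lemma 2 supplies the hypothesis of Lemma 3.

Second, $f$ has no flip $(U_0,V)$ at all with $|V|>k$. Otherwise we may assume $|V|=k+1$. The polynomial $y\mapsto P(1_{U_0}+y)$ and the rule $W\mapsto f(U_0\cup W)$ on $2^V$ satisfy the hypothesis of the proposition. Apply the previous paragraph to them with $\mathcal D=2^V$. It gives a set $U'\subseteq V$ with $|U'|\le k$ such that $(U',V\setminus U')$ is not a flip of this rule. But every such pair is a flip.

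It follows that $f$ is constant on $\{S\in\mathcal D:S\supseteq U\}$, since a minimal exception would give a flip.

Now start with $\mathcal D=2^{[n]}$. Append $(U,f(U))$ to the list and delete the supersets of $U$ from $\mathcal D$. What remains is closed under subsets, so we can repeat until $\mathcal D$ is empty. The resulting list computes $f$ and has width at most $k$. □

### 3.3 Relationship to Prior Work

**Distribution kernels.** Polynomial kernels on mean embeddings appear in Muandet *et al.* [2012]. Functions of order $k$ are the distributional form of $k$-ary Janossy pooling [Murphy *et al.*, 2019] with a linear readout. The lower bounds of Syed *et al.* [2026] concern a different resource, the latent dimension under a nonlinear readout. The emergence of polynomial kernels as $\gamma\to0$ is classical [Lippert and Rifkin, 2006], and Corollary 2 identifies the degree that emerges.

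**One-in-a-box.** The threshold degree $\deg_\pm$ of a Boolean function is the least degree of a polynomial that agrees with it in sign. The closest earlier result is the theorem of Minsky and Papert [1969] that $\mathrm{AND}_n\circ\mathrm{OR}_{4n^2}$ has threshold degree $n$. Their symmetrization turns a polynomial for $f\circ\mathrm{OR}_m$ into a polynomial on $\{0,\dots,m\}^n$. Proposition 2, together with the construction in Proposition 1, thus gives for *every* $f$
$$\min\Big\{w(f),\sqrt{(m-1)/c_0}\Big\}\le\deg_\pm(f\circ\mathrm{OR}_m)\le w(f).$$
The required block size does not depend on $n$. We know of no earlier characterization of this kind.

Minsky and Papert's argument bounds the order below by the largest flip. This already gives the value in Corollary 1, but for smaller thresholds. For general rules it is not enough. Take $f(S)=(-1)^{\lfloor|S|/\ell\rfloor}$ with $n=\ell^2$. The largest flip has size $\sqrt n$, and the composition bound $\deg_\pm(f\circ g)\ge\deg_\pm(f)\deg_\pm(g)$ [Sherstov, 2009] also gives $\sqrt n$. The width is $n$, because $f$ is nonconstant on the supersets of every proper subset of $[n]$.

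**Surjectivity.** The masses in a bag sum to one, as do the symbol frequencies in a list. Surjectivity asks whether a list of $N$ symbols contains all $R$ symbols of its alphabet, where $2\le R\le N$. Bun and Thaler [2021] proved a threshold degree bound of $\tilde\Omega(\sqrt N)$ for suitable $R$; see also Sherstov and Wu [2019, Section 4.5]. The bounds known to us lose logarithmic factors.

Encode the list by symbol indicators and symmetrize to the symbol counts [Ambainis, 2005]. Let the last symbol occur at least once and play the role of $\mathcal O$. Proposition 2 for $\mathrm{AND}_{R-1}$ then gives a bound with no such loss:
$$\deg_\pm(\mathrm{SURJ}_{N,R})\ge\min\Big\{R-1,\sqrt{(N-R)/c_0}\Big\}.$$

**Techniques.** Decision lists and their greedy construction are due to Rivest [1987], and their encoding by geometric weights is standard. Lemma 1 is a variant of Markov's inequality with an exponential weight [Szegő, 1964]. The measure $\sigma$ follows the dual polynomials for OR of Špalek [2008] and Bun *et al.* [2020], and the comparison of product measures follows Sherstov [2014]. The new ingredient is Lemma 2.

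## 4 Evaluating the Threshold Condition

The term $n$ in Proposition 1 leaves room for a bag to hit every type. We now show that the term of order $k^2$ is also needed, and then consider GMI concepts with larger thresholds.

### 4.1 Results: Sharpness

**Proposition 3.** *For every $k\ge4$ there is a rule $f$ on $4k-3$ types with $w(f)>k$ such that $\operatorname{ord}(F)\le k$ whenever $1/\pi_{\min}\le((k-1)/e)^2$. Hence Proposition 1 is false for every $c_0<e^{-2}$.*

*Proof.* Let $m=k-1$. Take one type $z$ and four ordered blocks $X_0,\dots,X_3$ of $m$ types each, indexed modulo $4$. Let $X_l[t]$ denote the first $t$ elements of $X_l$. For nonempty $T\subseteq X_l$, put
$$U_T=\{z\}\cup T\cup X_{l+1}[m-|T|],\qquad S_T=\{z\}\cup T\cup X_{l+1}[m-|T|+1].$$
These sets have sizes $k$ and $k+1$. Let $\mathcal D$ consist of all subsets of the sets $S_T$.

*Sets outside $\mathcal D$.* Such a set either meets two opposite blocks, or contains a nonempty $T\subseteq X_l$ and an element of $X_{l+1}$ beyond position $m-|T|+1$. So the minimal sets outside $\mathcal D$ have size at most $k$.

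*The $k$-subsets of $S_T$.* Let $y$ be the element of $S_T\setminus U_T$. Deleting $y$ gives $U_T$. Deleting $i\in T$ gives $U_{T-i}$, where $T-i$ is read as $X_{l+1}$ if $T=\{i\}$. Call the remaining $k$-subsets the *sides* of $S_T$. A side contains $T$ and $y$. It therefore determines $T$ and is not of the form $U_{T'}$.

*The rule.* Put $\varepsilon_T=(-1)^{lm-|T|}$, so that $\varepsilon_{T-i}=-\varepsilon_T$. Let $f=\varepsilon_T$ on $U_T$ and on the sides of $S_T$. Let $f(S_T)=-\varepsilon_T$, and let $f=+1$ elsewhere.

Every $k$-element member of $\mathcal D$ lies in some $S_T$ with the opposite label. Suppose a list of width at most $k$ computes $f$, and consider its first test that belongs to $\mathcal D$. Then $f$ is constant on the members of $\mathcal D$ that contain this test. But the test lies in a $k$-element member, which is a contradiction. So $w(f)>k$.

*The separator.* Let $\kappa=(m!)^{2/m}>(m/e)^2$ and $c_T=|T|!^2\kappa^{-|T|}$. Then $c_{T-i}=\kappa c_T/|T|^2$. This includes the case $|T|=1$, since $c_{X_{l+1}}=1$.

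Put $x_i=B(C_i)/\pi_{\min}$ and $N=1/\pi_{\min}<\kappa$. For an admissible bag, the nonzero coordinates of $x$ are at least $1$, and $|x|\le N$. Define
$$P(x)=\sum_T\varepsilon_T\Big(c_T\,x^{U_T}+\eta\sum_{W\text{ a side of }S_T}x^W\Big)+\eta^2+\Gamma\sum_{W\text{ minimal outside }\mathcal D}x^W .$$
This polynomial has degree at most $k$. For small $\eta>0$, it has the right sign on supports in $\mathcal D$ of size at most $k$. On the support $S_T$ it equals
$$\varepsilon_Tc_T\,x^{S_T}\Big(\frac1{x_y}-\frac\kappa{|T|^2}\sum_{i\in T}\frac1{x_i}\Big)+O(\eta).$$
Since $\sum_{i\in T}1/x_i\ge|T|^2/N$, the bracket is at most $1-\kappa/N<0$. So the sign is $-\varepsilon_T$ for small $\eta$. Finally, a large $\Gamma$ makes $P$ positive on supports outside $\mathcal D$. □

### 4.2 Results: Large Thresholds

When the thresholds are large, a polynomial can estimate the number of hits directly.

**Proposition 4.** *Every GMI concept has order $O(\pi_{\min}^{-1/2}\log^2 2n)$.*

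*Proof.* Chebyshev polynomials give a $q$ of degree $O(\pi_{\min}^{-1/2}\log2n)$ with $q(0)=0$ and $|q-1|\le1/(4n)$ on $[\pi_{\min},1]$. Put
$$s=2-4\alpha+4\sum_{i\in\mathcal A}q(B(C_i)),\qquad t=2+4(r-\rho)-4\sum_{i\in\mathcal R}q(B(C_i)).$$
Then $1\le|s|,|t|\le4n+3$, and $F(B)=+1$ exactly when both $s$ and $t$ are positive.

Following Beigel *et al.* [1995], let $p(s)=\prod_{0\le i\le\log_2(4n+3)}(s+2^i)^2$. For $1\le s\le4n+3$ we have $p(s)\ge4$ and $p(-s)\le p(s)/9$. Hence
$$p(s)p(t)-p(-s)p(t)-p(s)p(-t)-1$$
separates $F$, and it has the stated degree in the masses $B(C_i)$. □

For equal thresholds with $1/\pi\ge2n$, the order of a GMI concept of width $w$ is therefore $\min\{w,\pi^{-1/2}\}$, up to a factor $O(\log^22n)$. We leave this remaining factor open.

## 5 Conclusion

We have placed every concept defined by hits and misses in the hierarchy that runs from the mean embedding kernel to the MMD kernel. For small thresholds, its position is exactly the width of its narrowest positive decision list. The characterization of order $k$ holds down to $1/\pi=n+\Theta(k^2)$, and this scale cannot be improved. For GMI concepts, the order is the larger of the number of attractive types needed to accept a bag and the number of repulsive types needed to reject it. These results concern representation only. They suggest that benchmarks meant to distinguish bag kernels should vary these two numbers.

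## References

[Ambainis, 2005] A. Ambainis. Polynomial degree and lower bounds in quantum complexity: Collision and element distinctness with small range. *Theory of Computing*, 1:37–46, 2005.

[Beigel *et al.*, 1995] R. Beigel, N. Reingold, and D. Spielman. PP is closed under intersection. *Journal of Computer and System Sciences*, 50(2):191–202, 1995.

[Bun and Thaler, 2021] M. Bun and J. Thaler. The large-error approximate degree of AC⁰. *Theory of Computing*, 17(7):1–46, 2021.

[Bun *et al.*, 2020] M. Bun, R. Kothari, and J. Thaler. The polynomial method strikes back: Tight quantum query bounds via dual polynomials. *Theory of Computing*, 16, 2020.

[Christmann and Steinwart, 2010] A. Christmann and I. Steinwart. Universal kernels on non-standard input spaces. In *NIPS*, 2010.

[Dietterich *et al.*, 1997] T. Dietterich, R. Lathrop, and T. Lozano-Pérez. Solving the multiple instance problem with axis-parallel rectangles. *Artificial Intelligence*, 89:31–71, 1997.

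[Doran *et al.*, 2016] G. Doran, A. Latham, and S. Ray. A unifying framework for learning bag labels from generalized multiple-instance data. In *IJCAI*, 2016.

[Gärtner *et al.*, 2002] T. Gärtner, P. Flach, A. Kowalczyk, and A. Smola. Multi-instance kernels. In *ICML*, 2002.

[Lippert and Rifkin, 2006] R. Lippert and R. Rifkin. Infinite-σ limits for Tikhonov regularization. *Journal of Machine Learning Research*, 7:855–876, 2006.

[Minsky and Papert, 1969] M. Minsky and S. Papert. *Perceptrons*. MIT Press, 1969.

[Muandet *et al.*, 2012] K. Muandet, K. Fukumizu, F. Dinuzzo, and B. Schölkopf. Learning from distributions via support measure machines. In *NIPS*, 2012.

[Murphy *et al.*, 2019] R. Murphy, B. Srinivasan, V. Rao, and B. Ribeiro. Janossy pooling: Learning deep permutation-invariant functions for variable-size inputs. In *ICLR*, 2019.

[Rivest, 1987] R. Rivest. Learning decision lists. *Machine Learning*, 2(3):229–246, 1987.

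[Rivlin, 1990] T. Rivlin. *Chebyshev Polynomials*. Wiley, second edition, 1990.

[Scott *et al.*, 2005] S. Scott, J. Zhang, and J. Brown. On generalized multiple-instance learning. *International Journal of Computational Intelligence and Applications*, 5(1):21–35, 2005.

[Sherstov, 2009] A. Sherstov. The intersection of two halfspaces has high threshold degree. arXiv:0910.1862, 2009.

[Sherstov, 2014] A. Sherstov. Breaking the Minsky–Papert barrier for constant-depth circuits. In *STOC*, 2014.

[Sherstov and Wu, 2019] A. Sherstov and P. Wu. Near-optimal lower bounds on the threshold degree and sign-rank of AC⁰. arXiv:1901.00988, 2019.

[Špalek, 2008] R. Špalek. A dual polynomial for OR. arXiv:0803.4516, 2008.

[Syed *et al.*, 2026] A. Syed, A. Nambiar, and J. Siegel. Embedding dimension lower bounds for universality of Deep Sets and Janossy pooling. arXiv:2605.08377, 2026.

[Szegő, 1964] G. Szegő. On some problems of approximations. *Magyar Tud. Akad. Mat. Kutató Int. Közl.*, 9:3–9, 1964.

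[Weidmann *et al.*, 2003] N. Weidmann, E. Frank, and B. Pfahringer. A two-level learning method for generalized multi-instance problems. In *ECML*, 2003.
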